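\documentclass[11pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[left=1in, right=1in, top=1.1in, bottom=1.1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true, citecolor=blue, linkcolor=blue}

\newcommand{\be}{\mathbf{E}}
\newcommand{\bp}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\laa}{\Lambda}
\newcommand{\ua}{\overline{a}}
\newcommand{\da}{\underline{a}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
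\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{A Short Proof Of The Many-Server Functional Strong Law For A Non-Stationary Loss Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of the functional strong law of large numbers of Chakraborty and Honnappa for the fraction of occupied servers in the $M_t/G/n/n$ loss model. The arrival rate is $n\la$ with $\la$ locally integrable, and the service times have a density. The limit superior and the limit inferior of the scaled number of admitted jobs each inherit one inequality from the queue, and an induction over short time intervals shows that the first cannot exceed the second. This yields almost sure convergence, uniformly on compact intervals, together with existence and uniqueness for the limiting Volterra equation. No tightness argument, reflection map, fixed point theorem or stochastic integral is used. As in later work of Wang and Chakraborty, the discontinuous coefficient of the equation may take any value in $[0,1]$ when the system is full. An example shows that without this convention the equation can have no solution.
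\end{abstract}

\end{frontmatter}

\section{Introduction}
This note gives an elementary proof of the functional strong law of large numbers (FSLLN) for the $M_t/G/n/n$ loss model. The $n$th system has $n$ servers and no waiting room. Jobs arrive in a Poisson stream of rate $n\la$, with $\la$ locally integrable, and bring iid service times whose distribution $F$ has a density. The main theorem of Chakraborty and Honnappa~\cite[Theorem 3.4]{ch} concerns the fraction $\rho^n$ of occupied servers in an initially empty system. It states that $\rho^n$ converges almost surely, uniformly on compact intervals, to the solution of
\begin{equation}\label{eq:rho}
\rho_t=\int_0^t \one_{\{\rho_{u-}<1\}}\,\bar F(t-u)\,\la_u\,du,\qquad \bar F=1-F.
\end{equation}

The word `solution' needs care. A full system keeps admitting part of its arrivals as servers are released, so the indicator must be allowed any value in $[0,1]$ when $\rho=1$. This is the notion of solution of Kiffe~\cite{kiffe}, which is mentioned in~\cite{ch} and adopted in~\cite{wc1}, and we use it throughout. Nothing is lost by doing so. Whenever \eqref{eq:rho} has a solution in the literal sense, that solution is our limit. In general it has none, so the literal reading of the theorem cannot hold for all $\la$ and $F$ (Proposition~\ref{prop:literal}).

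The idea of the proof is as follows. Let $\laa^n_t$, $a^n_t$ and $d^n_t$ be the numbers of arrivals, admissions and departures up to time $t$, each divided by $n$. The capacity is never exceeded, and in any interval $(s,t]$ either the system is full at some moment or every arrival is admitted. Thus
$$
a^n_t\le 1+d^n_t,\qquad a^n_t\ge\min\{1+d^n_s,\ a^n_s+\laa^n_t-\laa^n_s\}.
$$
At a fixed time, the Azuma--Hoeffding inequality lets us replace $d^n$ by the convolution $F*a^n$. Both right hand sides are then nondecreasing in $a^n$. By Fatou's lemma the first inequality therefore passes to $\limsup_n a^n$ and the second to $\liminf_n a^n$. A short induction shows that a function obeying the first inequality lies below any function obeying the second. This one comparison proves that the limit exists, that it is deterministic, and that \eqref{eq:rho} has exactly one solution. Uniformity in time comes at the end, from monotonicity.

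\paragraph{\bf Related Literature}
Fluid limits for many-server queues with general service times were obtained by Kaspi and Ramanan~\cite{kaspi} using measure-valued processes, and by Reed~\cite{reed} using a convolution equation. Kang~\cite{kang} treats retrial queues, with pure loss as a special case, by measure-valued processes, the Skorokhod map and a contraction.

We know of three arguments for the theorem above. The original one~\cite{ch} uses a semimartingale decomposition, compactness in the Skorokhod space, a mollifier and a weak-$*$ limit, and treats uniqueness separately through hitting times. Wang and Chakraborty~\cite{wc1} refine this approach and extend it to finite buffers. They show that the noise vanishes uniformly in time, using the Burkholder--Davis--Gundy inequality and a grid. They then extract subsequences by the Arzel\`a--Ascoli theorem and by weak-$*$ compactness, after which uniqueness is needed to identify the limit. In~\cite{wc2} the same authors construct a reflection map with memory from a resolvent, the Skorokhod map and Banach's fixed point theorem. They prove that it is Lipschitz, control the noise by a uniform law of large numbers over a Vapnik--Chervonenkis class, and identify the reflection problem with \eqref{eq:rho}. That approach also covers general kernels and gives a pathwise approximation, neither of which we pursue. The proof below extracts no subsequence, does not construct the solution in advance, and estimates the noise at one time only.

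Several of our ingredients are known. Centering the departures at $F*a^n$ is standard~\cite{kp,reed}. The use of a martingale at a frozen time, and of the monotonicity of admissions and departures to gain uniformity, both appear in~\cite{wc1}. Lemma~\ref{lem:comp} is a version for admissions of the minimality of the regulator, which is proved in~\cite[Theorem 3.17]{wc2} as a property of the solution already constructed. The exponential weight in our proof of it is the familiar device of Bielecki, also used in~\cite{wc2}. Comparing a limit superior with a limit inferior in place of compactness is the method of Barles and Perthame~\cite{bp} and Barles and Souganidis~\cite{bs} for viscosity solutions. Our contribution is to write the loss model as a pair of inequalities to which this method applies, so that the comparison alone carries the proof.

\section{Preliminaries}
We first recall three standard facts, and then prove two deterministic lemmas.

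\subsection{Standard facts.}
The Azuma--Hoeffding inequality~\cite{azuma} states that martingale differences $\xi_1,\dots,\xi_m$ with $|\xi_i|\le1$ satisfy
\begin{equation}\label{eq:azuma}
\bp\big(|\xi_1+\dots+\xi_m|>z\big)\le 2e^{-z^2/(2m)},\qquad z>0.
\end{equation}
For systems that do not start empty we also use the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart}: if $V_1,\dots,V_m$ are iid with distribution function $G$, then
\begin{equation}\label{eq:dkw}
\bp\Big(\sup_t\Big|\sum_{j=1}^m\big(\one_{\{V_j\le t\}}-G(t)\big)\Big|>z\Big)\le 2e^{-2z^2/m},\qquad z>0.
\end{equation}
The third fact is due to P\'olya.

\begin{lemma}\label{lem:polya}
If nondecreasing functions $f^n$ on $[0,\infty)$ converge at every rational point to a continuous function $f$, then they converge to $f$ uniformly on compact intervals.
\end{lemma}
\begin{proof}
For rationals $0=t_0<\dots<t_k$, monotonicity bounds $|f^n-f|$ on $[0,t_k]$ by $\max_j|f^n_{t_j}-f_{t_j}|+\max_j(f_{t_j}-f_{t_{j-1}})$. Let $n\to\infty$ and then refine the partition.
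\end{proof}

\subsection{The Volterra equation.}
Let $\la\ge0$ be locally integrable, and put $\laa_t=\int_0^t\la_u\,du$. Let $F$ and $G$ be distribution functions with $F(0)=G(0)=0$, and let $r_0\in[0,1]$. To allow for jobs present at time zero we consider
\begin{equation}\label{eq:rho-2}
\rho_t=r_0\bar G(t)+\int_0^t \one_{\{\rho_{u-}<1\}}\,\bar F(t-u)\,\la_u\,du,\qquad t\ge 0,
\end{equation}
where $\bar G=1-G$. We write $\ka=1-r_0\bar G$ for the capacity not held by the initial jobs. This function is nondecreasing and right continuous. For the main theorem only $r_0=0$ is needed, in which case $\ka\equiv1$ and \eqref{eq:rho-2} is \eqref{eq:rho}.

\begin{definition}[cf.~\cite{kiffe,wc1}]\label{def:sol}
A function $\rho$ is a \emph{solution} of \eqref{eq:rho-2} if
$$
\rho_t=r_0\bar G(t)+\int_0^t w_u\,\bar F(t-u)\,\la_u\,du,\qquad t\ge0,
$$
for some measurable $w:[0,\infty)\to[0,1]$ such that
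\begin{equation}\label{eq:w}
\one_{\{\rho_u<1\}}\le w_u\le\one_{\{\rho_u\le1\}}\quad\text{for almost every }u.
\end{equation}
\end{definition}

Let $\ca$ be the set of functions $x$ on $[0,\infty)$ with $x_0=0$ and $0\le x_t-x_s\le\laa_t-\laa_s$ for all $s\le t$. These are exactly the functions
\begin{equation}\label{eq:x}
x_t=\int_0^t w_u\la_u\,du,\qquad w:[0,\infty)\to[0,1]\text{ measurable}.
\end{equation}
Write $(F*x)_t=\int_{[0,t]}x_{t-v}\,dF(v)$. For $x\in\ca$, both $x$ and $F*x$ are continuous and nondecreasing, and Fubini's theorem gives
\begin{equation}\label{eq:fubini}
x_t-(F*x)_t=\int_0^t w_u\,\bar F(t-u)\,\la_u\,du.
\end{equation}
We shall replace the equation by an upper and a lower bound on $x$:
\begin{align}
x_t&\le \ka_t+(F*x)_t &&\text{for all }t\ge0,\tag{U}\label{eq:U}\\
x_t&\ge\min\{\ka_s+(F*x)_s,\ x_s+\laa_t-\laa_s\} &&\text{for all }t\ge s\ge0.\tag{L}\label{eq:L}
\end{align}

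\begin{lemma}\label{lem:equiv}
Let $x\in\ca$ and $\rho=r_0\bar G+x-F*x$. The function $w$ in \eqref{eq:x} can be chosen to satisfy \eqref{eq:w} if and only if $x$ satisfies \eqref{eq:U} and \eqref{eq:L}. Hence, by \eqref{eq:fubini}, the solutions of \eqref{eq:rho-2} are exactly the functions $\rho$ that arise from such $x$.
\end{lemma}
\begin{proof}
The function $c=\ka+F*x$ is nondecreasing, and $\rho-1=x-c$.

Assume \eqref{eq:w} and fix $s\le t$. The set $\{u\le t:\rho_u\le1\}$ contains $0$; let $\sigma$ be its supremum. On this set $x_u\le c_u\le c_t$, and $w=0$ a.e.\ on $(\sigma,t]$. So $x_t=x_\sigma\le c_t$, which is \eqref{eq:U}. If $\rho_u\ge1$ for some $u\in[s,t]$, then $x_t\ge x_u\ge c_u\ge c_s$. Otherwise $w=1$ a.e.\ on $[s,t]$, and $x_t=x_s+\laa_t-\laa_s$. This gives \eqref{eq:L}.

Conversely, \eqref{eq:U} says that $\rho\le1$. If $\rho_s<1$, then $x_t<c_s$ for all $t>s$ close to $s$, and for these $t$ the bound \eqref{eq:L} forces $x_t-x_s=\laa_t-\laa_s$. Differentiating, $w_s\la_s=\la_s$ for almost every $s$ with $\rho_s<1$. We may therefore set $w=1$ on $\{\rho<1\}$ without changing $x$.
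\end{proof}

\subsection{Comparison.}
The next lemma is the key step.

\begin{lemma}\label{lem:comp}
If $x\in\ca$ satisfies \eqref{eq:U} and $y\in\ca$ satisfies \eqref{eq:L}, then $x\le y$.
\end{lemma}
\begin{proof}
Let $q=\int e^{-v}\,dF(v)<1$ and fix $T,\ep>0$. Divide $[0,T]$ into finitely many intervals on each of which $\laa$ increases by at most $(1-q)\ep$. We show that $x_u\le y_u+\ep e^u$, one interval at a time. This holds at $u=0$. Suppose that it holds on $[0,s]$, where $s$ is the left endpoint of an interval, and let $t$ lie in that interval. Then $(F*x)_s\le(F*y)_s+q\ep e^s$. Starting from $x_t\le x_s+\laa_t-\laa_s$, we bound $x_s$ first by \eqref{eq:U} and then by the induction hypothesis:
\begin{align*}
x_t&\le \ka_s+(F*x)_s+(1-q)\ep\le \ka_s+(F*y)_s+\ep e^s,\\
x_t&\le y_s+\laa_t-\laa_s+\ep e^s.
\end{align*}
Since $y$ satisfies \eqref{eq:L}, these give $x_t\le y_t+\ep e^s\le y_t+\ep e^t$. This completes the induction, and we let $\ep\downarrow0$.
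\end{proof}

\section{Model and Results}
\subsection{Description of model.}
We work under the hypotheses of~\cite{ch}.

\begin{assumption}\label{assum:model}
For each $n\ge1$, the $n$th system has
\begin{enumerate}
\item[i.] Poisson arrivals $A^n$ of rate $n\la$, with $\la\ge 0$ locally integrable;
\item[ii.] iid service times, independent of $A^n$, whose distribution $F$ has a density;
\item[iii.] $n$ servers and no waiting room, so that a job finding all servers busy is lost.
\end{enumerate}
All the systems are defined on one probability space, with arbitrary dependence between different $n$.
\end{assumption}

Until Assumption~\ref{assum:model-2} the systems start empty. Suppressing the index $n$, let $T_i$ and $S_i$ be the arrival and service times of job $i$, with $T_i=\infty$ if there are fewer than $i$ arrivals. Let $I_i=1$ if job $i$ is admitted, that is, if $T_i<\infty$ and $\rho^n_{T_i-}<1$, and let $I_i=0$ otherwise. Note that $I_i$ is determined by $A^n$ and $S_1,\dots,S_{i-1}$. Define
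$$
\laa^n_t=\frac{A^n_t}{n},\qquad a^n_t=\frac1n\sum_{i\ge1}I_i\one_{\{T_i\le t\}},\qquad d^n_t=\frac1n\sum_{i\ge1}I_i\one_{\{T_i+S_i\le t\}}.
$$
These processes are nondecreasing, and $\rho^n=a^n-d^n$. The following lemma contains all the probability needed for the main theorem.

\begin{lemma}\label{lem:lln}
Under Assumption~\ref{assum:model}, for each fixed $t\ge0$ we have $\laa^n_t\to\laa_t$ and $d^n_t-(F*a^n)_t\to0$ almost surely.
\end{lemma}
\begin{proof}
A Poisson variable of mean $m$ has fourth central moment $m+3m^2$. Hence $\sum_n\be(\laa^n_t-\laa_t)^4<\infty$, which gives the first limit. Next,
$$
n\big(d^n_t-(F*a^n)_t\big)=\sum_{i\ge1}\xi_i,\qquad \xi_i=I_i\big(\one_{\{S_i\le t-T_i\}}-F(t-T_i)\big),
$$
and $\xi_i=0$ for $i>A^n_t$. Let $\cg_i=\sigma(A^n,S_1,\dots,S_i)$. The variables $I_i$ and $T_i$ are $\cg_{i-1}$-measurable and $S_i$ is independent of $\cg_{i-1}$, so the $\xi_i$ are martingale differences bounded by $1$. Fix an integer $K>\laa_t$. By \eqref{eq:azuma}, for every $\ep>0$,
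$$
\bp\big(|\xi_1+\dots+\xi_{Kn}|>\ep n\big)\le2e^{-\ep^2n/(2K)}.
$$
Almost surely $A^n_t\le Kn$ for all large $n$, so the Borel--Cantelli lemma gives the second limit.
\end{proof}

\subsection{Fraction of occupied servers}
We can now prove the FSLLN.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{assum:model} hold and let the systems start empty. Then \eqref{eq:rho} has a unique solution $\rho$ in the sense of Definition~\ref{def:sol}, and for every $T>0$,
$$
\lim_{n\to\infty}\sup_{t\in[0,T]}|\rho^n_t-\rho_t|=0\quad\text{almost surely}.
$$
\end{theorem}

\begin{proof}
For $s\le t$ we have $0\le a^n_t-a^n_s\le\laa^n_t-\laa^n_s$, and
\begin{equation}\label{eq:prelimit}
a^n_t\le1+d^n_t,\qquad a^n_t\ge\min\{1+d^n_s,\ a^n_s+\laa^n_t-\laa^n_s\}.
\end{equation}
The first inequality is $\rho^n_t\le1$. For the second, if a job is blocked at a time $u\in(s,t]$, then $a^n_t\ge a^n_{u-}=1+d^n_{u-}\ge1+d^n_s$. If none is, then $a^n_t=a^n_s+\laa^n_t-\laa^n_s$.

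Let $\Omega_0$ be the event of probability one on which the limits in Lemma~\ref{lem:lln} hold at all rational times. On $\Omega_0$ we have $\laa^n_t\to\laa_t$ for every $t$, by Lemma~\ref{lem:polya}. Hence the functions
$$
\ua_t=\limsup_{n\to\infty}a^n_t,\qquad \da_t=\liminf_{n\to\infty}a^n_t
$$
belong to $\ca$. On $[0,t]$ we have $0\le a^n\le\sup_m\laa^m_t<\infty$, so Fatou's lemma applies to $(F*a^n)_t$ in both directions. Together with Lemma~\ref{lem:lln} it gives, for rational $t$,
\begin{equation}\label{eq:fatou}
(F*\da)_t\le\liminf_{n\to\infty}d^n_t\le\limsup_{n\to\infty}d^n_t\le(F*\ua)_t.
\end{equation}
Take the limit superior in the first inequality of \eqref{eq:prelimit} and the limit inferior in the second. By \eqref{eq:fatou}, $\ua$ satisfies \eqref{eq:U} and $\da$ satisfies \eqref{eq:L} at rational times, and hence at all times by right continuity.

Lemma~\ref{lem:comp} now gives $\ua(\omega)\le\da(\omega')$ for all $\omega,\omega'\in\Omega_0$. Since $\da\le\ua$, it follows that on $\Omega_0$ both equal one deterministic function $a\in\ca$, which satisfies \eqref{eq:U} and \eqref{eq:L}. By Lemma~\ref{lem:comp} no other element of $\ca$ satisfies both. So $\rho=a-F*a$ is the unique solution of \eqref{eq:rho}, by Lemma~\ref{lem:equiv}.

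Finally, on $\Omega_0$ we have $a^n\to a$ and, by \eqref{eq:fatou}, $d^n\to F*a$ at rational times. By Lemma~\ref{lem:polya} both limits are uniform on $[0,T]$. Hence $\rho^n=a^n-d^n\to\rho$ uniformly on $[0,T]$.
\end{proof}

\begin{remark}
The Poisson assumption was used only to obtain $\laa^n_t\to\laa_t$, and the density only to ensure $F(0)=0$. The theorem and its proof therefore hold for any $F$ with $F(0)=0$ and any simple point processes $A^n$ on $(0,\infty)$, independent of the service times, such that $A^n_t/n\to\int_0^t\la_u\,du$ almost surely for each $t$.
\end{remark}

The same proof covers systems that do not start empty, and so recovers \cite[Corollary 3.7 and Theorem 3.8]{ch}, again with solutions understood as in Definition~\ref{def:sol}.

\begin{assumption}\label{assum:model-2}
In addition to Assumption~\ref{assum:model}, the $n$th system starts with $N^n\le n$ jobs, where $N^n/n\to r_0\in[0,1]$ almost surely. Given $N^n$, their remaining service times $V_1,\dots,V_{N^n}$ are iid with a distribution $G$ on $(0,\infty)$. These initial data are independent of $(A^n,(S_i)_{i\ge1})$.
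\end{assumption}

\begin{corollary}\label{cor:initial}
Let Assumption~\ref{assum:model-2} hold. Then \eqref{eq:rho-2} has a unique solution $\rho$ in the sense of Definition~\ref{def:sol}, and for every $T>0$ we have $\sup_{t\in[0,T]}|\rho^n_t-\rho_t|\to0$ almost surely.
\end{corollary}
\begin{proof}
Let $a^n$ and $d^n$ count only the jobs that arrive after time zero, and put
$$
\ka^n_t=1-\frac1n\sum_{j=1}^{N^n}\one_{\{V_j>t\}}.
$$
Then $\ka^n$ is nondecreasing and $\rho^n=1-\ka^n+a^n-d^n$. Apply \eqref{eq:dkw} conditionally on $N^n$, with $z=\ep n$. Since $N^n\le n$, the bound is at most $2e^{-2\ep^2n}$. By the Borel--Cantelli lemma and $N^n/n\to r_0$, almost surely $\ka^n\to\ka$ uniformly. We add this requirement to the definition of $\Omega_0$.

Lemma~\ref{lem:lln} holds with the same proof once the initial data are included in each $\cg_i$. The argument for \eqref{eq:prelimit} now gives
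$$
a^n_t\le\ka^n_t+d^n_t,\qquad a^n_t\ge\min\{\ka^n_s+d^n_s,\ a^n_s+\laa^n_t-\laa^n_s\}.
$$
Lemmas~\ref{lem:equiv} and~\ref{lem:comp} were proved for general $\ka$, so the rest of the proof of Theorem~\ref{thm:main} applies. It shows that $a^n\to a$ and $d^n\to F*a$ uniformly on $[0,T]$, where $a$ is the only element of $\ca$ satisfying \eqref{eq:U} and \eqref{eq:L}. Thus $\rho^n$ converges uniformly on $[0,T]$ to $r_0\bar G+a-F*a$, the unique solution of \eqref{eq:rho-2}.
\end{proof}

\subsection{Existence and uniqueness in the literal sense.}
Call $\rho$ a \emph{literal solution} of \eqref{eq:rho-2} if it satisfies the equation for every $t$ with the indicator exactly as written.

\begin{proposition}\label{prop:literal}
A literal solution of \eqref{eq:rho-2}, if there is one, equals the limit $\rho$ in Corollary~\ref{cor:initial}. For $r_0=0$, $\la\equiv2$ and $\bar F(t)=e^{-t}$ there is none.
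\end{proposition}
\begin{proof}
By \eqref{eq:fubini}, a literal solution is continuous except at the countably many jumps of $G$. So $w_u=\one_{\{\rho_{u-}<1\}}$ satisfies \eqref{eq:w}, and the first claim follows from uniqueness.

In the example, let $w=1$ on $[0,\log2)$ and $w=\frac12$ afterwards. Then
$$
\rho_t=\int_0^t2w_ue^{-(t-u)}\,du=\min\{2(1-e^{-t}),1\}
$$
and \eqref{eq:w} holds, so $\rho$ is the only candidate for a literal solution. But for $t>\log2$ the right hand side of \eqref{eq:rho} is $\int_0^{\log2}2e^{-(t-u)}\,du=2e^{-t}<1=\rho_t$.
\end{proof}

\subsection{Related processes}
Two further processes are studied in~\cite[Section 3.4]{ch}: the integrated fraction of occupied servers $\Theta^n_t=\int_0^t\rho^n_u\,du$, and the scaled number of blocked arrivals $b^n_t=\laa^n_t-a^n_t$.

\begin{corollary}
Let Assumption~\ref{assum:model-2} hold. Let $\rho$ be the solution of \eqref{eq:rho-2}, with $w$ as in Definition~\ref{def:sol}. Then almost surely, uniformly on compact intervals,
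$$
\Theta^n_t\to\int_0^t\rho_u\,du\qquad\text{and}\qquad b^n_t\to b_t=\int_0^t(1-w_u)\la_u\,du.
$$
\end{corollary}
\begin{proof}
The first limit follows from Corollary~\ref{cor:initial} by integration. By Lemma~\ref{lem:equiv}, the function $t\mapsto\int_0^tw_u\la_u\,du$ satisfies \eqref{eq:U} and \eqref{eq:L}, so it equals $a$. The second limit follows because $\laa^n\to\laa$ and $a^n\to a$ uniformly on compact intervals.
\end{proof}

\begin{remark}
In~\cite{ch} the limit of $b^n$ is written as $\int_0^t\one_{\{\rho_u=1\}}\la_u\,du$. Here too the indicator must be read as $1-w_u$. In the example of Proposition~\ref{prop:literal} we have $b_t=(t-\log2)^+$, and the literal formula gives twice this value.
\end{remark}

\section{Conclusions}
The FSLLN for the $M_t/G/n/n$ loss model follows from two pathwise inequalities for the cumulative admissions, a concentration bound at a fixed time, and one comparison lemma. The same argument gives existence and uniqueness for the limiting Volterra equation, in the sense of Definition~\ref{def:sol}, and the fluid limit of the blocked arrivals. What makes it work is that the inequalities are monotone in the cumulative admissions, so that they pass to upper and lower limits before any convergence is known.

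\end{document}
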